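\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{col}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{df}{Definition}
\newtheorem{exm}{Example}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Size-independent Guaranteed-performance Consensualization by Adaptive Relays for High-order Multiagent Systems with Connected Undirected Switching Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical linear agents are considered on an undirected topology that stays connected but may switch without dwell time. Assuming bounded adaptive weights, Xi, Wang, Liu and Wang bounded the quadratic disagreement cost by a quadratic form of the initial states plus an integral along the unknown trajectory. We show that, under the same Riccati inequality, an adaptive relay protocol guarantees the quadratic form alone. One design serves every number of agents, every such topology and every initial state. The agents use exact relative states, together with either distinct integer labels or a common clock that drives an unbounded periodic adaptation rate. Weights and inputs are bounded along each trajectory, consensus is exponential at a size-independent rate, and the guaranteed cost can be made arbitrarily close to the centralized infimum. For agents that are not asymptotically stable, no pairwise protocol has a size-independent quadratic bound if it is locally Lipschitz and idle at consensus, or if all its links obey common linear and quadratic growth bounds. The guarantee extends to Lipschitz nonlinear agents that satisfy the corresponding Riccati inequality, up to a factor arbitrarily close to one. Two analytical examples are given.
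\end{abstract}

\section{Introduction}\label{sec1}
\IEEEPARstart{C}{onsensus} protocols are used in formation control, synchronization and distributed estimation, often in networks whose size and links are unknown to the designer. A protocol is called completely distributed if it can be designed without this information. Adaptive coupling weights achieve this for general linear agents. In particular, Li \emph{et al.} obtained consensus with convergent weights on switching connected graphs \cite{Li13} and on fixed directed graphs with a leader \cite{Li15}.

Many applications also need a bound on the disagreement accumulated during the transient. For first-order agents and a global quadratic cost, the optimal interaction graph is complete \cite{Cao10}. On other graphs, the suboptimal design of Jiao \emph{et al.} \cite{Jiao} requires bounds on the nonzero Laplacian eigenvalues. The centralized optimum has been approached with observers of the global error \cite{Zhang}, and with multi-hop information under a growth condition on the graph \cite{Shin}. Among designs without global information, funnel coupling prescribes the output error on each edge \cite{Lee}, and the protocols of Zuo \emph{et al.} \cite{Zuo} bring single integrators to a residual set in a fixed time. These two works address other performance measures than a global quadratic cost.

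Xi, Wang, Liu and Wang \cite{Xi} asked for a guaranteed quadratic cost in the completely distributed setting. Their main theorem starts from a solution $R>0$ of a Riccati inequality with a parameter $\gamma$. It assumes connected undirected graphs, a dwell time and bounded adaptive weights, and it states the guaranteed cost $J^*_{x(0)}+J^*_{x(t)}$, where
\begin{align*}
J^*_{x(0)}&=x^T(0)(L_N\otimes R)x(0),\\
J^*_{x(t)}&=\gamma\int_0^\infty x^T(t)(L_N\otimes RBB^TR)x(t)\dd t,
\end{align*}
and $L_N=I_N-\mathbf 1_N\mathbf 1_N^T/N$. The same two terms occur in \cite{Xi2}. The second term is an integral of the same kind as the cost, so it is unknown until the system has been run. The Lyapunov function of \cite{Li13} avoids such a term, but it contains a constant that depends on the topology and does not vanish with the initial disagreement. We know of no earlier answer to the following questions: (i) Can $J^*_{x(0)}$ alone be guaranteed, with bounded weights, by one protocol for networks of all sizes? (ii) How close can such a guarantee come to centralized control? (iii) What must such a protocol look like?

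This paper answers the first two questions, and gives necessary conditions for the third within the class of pairwise protocols. Each edge carries a relay whose weight grows with the \emph{time} during which the outputs of its endpoints differ, however small the difference is. The growth is arranged so that, as long as the weights are finite, all outputs coincide at least once in every time window of a chosen length. An estimate for the sum of all pairwise output distances then shows that the weights do stay finite.

The results go beyond \cite{Xi,Xi2,Li13} in four respects. Firstly, Theorem~\ref{thm1} removes $J^*_{x(t)}$ under the same Riccati inequality and adds no other term. Secondly, compared with \cite{Xi}, it proves that the weights are bounded instead of assuming it, and it needs no dwell time. It also gives an exponential rate that is independent of the network. Thirdly, the guarantee approaches the centralized infimum uniformly in the network size (Corollary~\ref{col1}). If neighbors exchange one auxiliary vector, this remains true when control energy is charged (Corollary~\ref{col2}). Fourthly, Theorem~\ref{thm2} shows that pairwise protocols of two broad regular classes cannot give such a bound unless the agents are already asymptotically stable. The price is a different protocol from that of \cite{Xi}: ours is discontinuous, and it needs labels or a clock.

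Several ingredients are borrowed. Signum couplings on edges, with fixed or adaptive gains, are used in average tracking \cite{Chen12,Zhao17}. Raising a relay gain until sliding occurs is standard in adaptive sliding mode control \cite{Plestan}. Functions that diverge at a deadline come from prescribed-time control \cite{Song,Wang19}, where they serve as feedback gains. Here such a function is only an adaptation rate. Our bound on the total action of the relays is in the spirit of the integrability result for cut-balanced systems in \cite{HT}.

Section~\ref{sec2} states the problem and the protocol. Section~\ref{sec3} treats linear agents, and Section~\ref{sec4} treats Lipschitz nonlinear ones. Section~\ref{sec5} contains two examples, the first of which shows that the consensus claim of \cite[Theorem~1]{Xi} can fail because of its weight resets. Section~\ref{sec6} concludes.

\emph{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\otimes$ is the Kronecker product, $\mathbf 1_N$ is the vector of $N$ ones, and $\lfloor\cdot\rfloor$ is the integer part. Symmetric matrices are ordered by definiteness. For vectors $x_1,\dots,x_N$, we write $x$ for their stack and $\bar x$ for their mean. For symmetric $M$,
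\begin{align}
x^T(L_N\otimes M)x&=\sum_i(x_i-\bar x)^TM(x_i-\bar x)\nonumber\\
&=\frac1N\sum_{i<k}(x_k-x_i)^TM(x_k-x_i).\label{var}
\end{align}
The set $\Sgn(z)$ is $\{z/\|z\|\}$ for $z\ne0$ and the closed unit ball for $z=0$. As the subdifferential of the norm, it is monotone: $(s-s')^T(z-z')\ge0$ for $s\in\Sgn(z)$ and $s'\in\Sgn(z')$.

\section{Problem description}\label{sec2}

\subsection{Modeling the switching topology}
At time $t$, the agents $1,\dots,N$ with $N\ge2$ form an undirected graph with edge set $\mathcal E(t)$ and neighbor sets $\mathcal N_i(t)$. The letter $e=\{i,k\}$ ranges over all $m=N(N-1)/2$ pairs of agents. The topology is \emph{admissible} if each set $\{t:e\in\mathcal E(t)\}$ is measurable and the graph is connected for almost every $t$. The switching topologies of \cite{Xi} are admissible.

\subsection{Describing uniform guaranteed-performance consensualization}
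The agents obey
\begin{equation}\label{sys}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^d,\quad u_i\in\mathbb R^p,
\end{equation}
with $B\ne0$. We take $B$ to have full column rank. This loses nothing, because restricting the input to the range of $B^T$, in an orthonormal basis, leaves $BB^T$ unchanged. For a given $Q>0$, the cost of \cite{Xi} is
\begin{align*}
J_x&=\frac1N\sum_{i=1}^N\sum_{k=1}^N\int_0^\infty(x_k-x_i)^TQ(x_k-x_i)\dd t\\
&=\int_0^\infty q\dd t,\qquad q=2x^T(L_N\otimes Q)x.
\end{align*}

The protocol is specified by a matrix $P>0$ and a number $\tau>0$. Put
\[
K_u=(B^TPB)^{-1/2},\quad K_y=K_uB^TP,\quad y_i=K_yx_i.
\]
Let $\chi_{ik}(t)=1$ if $\{i,k\}\in\mathcal E(t)$ and $y_i(t)\ne y_k(t)$, and let $\chi_{ik}(t)=0$ otherwise. The protocol is
\begin{equation}\label{prot}
\left\{\begin{aligned}
u_i&=K_uv_i,\qquad v_i=\sum_{k\in\mathcal N_i(t)}\lfloor w_{ik}\rfloor^2s_{ik},\\
s_{ik}&=-s_{ki}\in\Sgn(y_k-y_i),\\
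\dot w_{ik}&=r_{ik}\chi_{ik},\qquad w_{ik}(0)=1.
\end{aligned}\right.
\end{equation}
All pairs use the same one of the following two rules for the rates $r_{ik}$.

\emph{Label rule:} $r_{ik}=w_{ik}^2/\tau_{ik}$, where the numbers $\tau_{ik}=\tau_{ki}>0$ are fixed for all pairs of positive integers and satisfy
\begin{equation}\label{sum}
\sum_{1\le i<k<\infty}\tau_{ik}\le\tau.
\end{equation}
An example is $\tau_{ik}=\tau/(k(k-1)^2)$ for $i<k$.

\emph{Clock rule:} $r_{ik}=r(t)=\tau/(n\tau-t)^2$ for $(n-1)\tau\le t<n\tau$ and $n=1,2,\dots$. Under this rule we also allow weights to be reset to $1$ at given instants, finitely many in each bounded interval. This covers the convention of \cite{Xi} that a newly added edge has weight $1$.

A solution is a pair $(x,w)$ that is locally absolutely continuous, apart from the resets of $w$, and satisfies (\ref{sys}) and (\ref{prot}) almost everywhere.

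\begin{df}\label{def1}
System (\ref{sys}) is \emph{uniformly guaranteed-performance consensualized} by protocol (\ref{prot}) with cost matrix $W$ if, with the same protocol parameters, the following holds for every $N$, every admissible topology and every $x(0)$. There is a unique solution on $[0,\infty)$, its weights and inputs are bounded, $x_i-x_k\to0$ for all $i$ and $k$, and
\[
J_x\le x^T(0)(L_N\otimes W)x(0).
\]
\end{df}

\begin{rmk}
Protocol (\ref{prot}) measures only the relative states of current neighbors. Each agent applies unit vectors, and the set $\Sgn(0)$ describes the resulting sliding motion, so $s_{ik}=-s_{ki}$ requires no coordination. The label rule is time-invariant and stores the weights of absent edges. Its labels may be any distinct positive integers, and they give no agent an upper bound on $N$. The clock rule is the same for all pairs. Its rate is unbounded near the multiples of $\tau$, but the weights will be shown to stay bounded.
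\end{rmk}

\section{Uniform guaranteed-performance consensualization criteria}\label{sec3}
This section first derives three differential inequalities and uses them to control the weights and the cost. The main criterion and two corollaries follow. The section ends with necessary conditions on the protocol.

Suppose that $P>0$ and $\hat\gamma>0$ satisfy
\begin{equation}\label{ricP}
PA+A^TP-\hat\gamma PBB^TP+2Q\le0.
\end{equation}
Define the constants
\begin{equation}\label{const}
\begin{gathered}
a=\|K_yAP^{-1/2}\|,\qquad b=\hat\gamma\lambda_{\max}(B^TPB),\\
\alpha=2\lambda_{\min}(P^{-1/2}QP^{-1/2}),\qquad\theta=a^2b\tau^2/\alpha.
\end{gathered}
\end{equation}
When $\theta<1$, define $\kappa>1$ and $\beta\in(0,\alpha]$ by
\begin{equation}\label{kappa}
\kappa=\frac{e^{b\tau}}{1-\theta},\qquad\beta+\alpha\theta e^{\beta\tau}=\alpha.
\end{equation}
None of these constants involves the network, and $\kappa\to1$ as $\tau\to0$. The gain matrices satisfy
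\begin{equation}\label{ident}
\begin{gathered}
K_yBK_u=I_p,\qquad PBK_u=K_y^T,\\
K_y^TK_y\le P,\qquad\hat\gamma PBB^TP\le bK_y^TK_y.
\end{gathered}
\end{equation}
The two inequalities hold because $K_yP^{-1/2}$ has orthonormal rows and $PBB^TP=K_y^T(B^TPB)K_y$.

Along a solution, let
\begin{gather*}
V=x^T(L_N\otimes P)x,\qquad Y=\|(L_N\otimes K_y)x\|,\\
\Phi=\sum_{i<k}\|y_k-y_i\|,\qquad F=a\sqrt{mNV}.
\end{gather*}
The functions $Y$ and $\Phi$ vanish at the same times. Let $\chi=1$ when they are positive and $\chi=0$ otherwise. By (\ref{var}), (\ref{ident}) and connectedness, almost everywhere
\begin{equation}\label{basic}
Y^2\le V,\quad q\ge\alpha V,\quad\Phi\le\sqrt{mNV},\quad\chi\le\sum_e\chi_e.
\end{equation}

\begin{lem}\label{lem1}
The closed loop has a unique solution on a maximal interval $[0,t^*)$. If $t^*<\infty$, the weights are unbounded on $[0,t^*)$.
\end{lem}

\begin{IEEEproof}
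First freeze the gains $\lfloor w_e\rfloor^2$ at constants $\rho_e$. With $\Sgn(0)$ replaced by $0$, the equation for $x$ has a measurable right-hand side of linear growth. It therefore has a Filippov solution for all later times \cite{Fil}. This solution satisfies the inclusion given by the first two lines of (\ref{prot}), since the set of right-hand sides allowed there is compact, convex and upper semicontinuous in $x$. For two solutions $x$ and $x'$ of the inclusion, monotonicity gives
\begin{multline*}
\sum_i(y_i-y_i')^T(v_i-v_i')\\
=-\!\!\sum_{\{i,k\}\in\mathcal E(t)}\!\!\rho_{ik}(y_k-y_i-y_k'+y_i')^T(s_{ik}-s_{ik}')\le0.
\end{multline*}
Since $PBK_u=K_y^T$, the derivative of $\sum_i(x_i-x_i')^TP(x_i-x_i')$ is at most a constant multiple of this sum. Gronwall's inequality gives uniqueness.

The frozen solution determines each $\chi_e$, and hence each $w_e$, until a weight reaches its next integer or is reset. We update the gains at that time and continue. Between resets the weights of any solution are continuous and nondecreasing, so every solution arises in this way. If $t^*<\infty$ and the weights are bounded, there are finitely many updates before $t^*$. Then $x$ and $w$ extend absolutely continuously to $t^*$, and the construction restarts there. This contradicts maximality.
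\end{IEEEproof}

\begin{lem}\label{lem2}
Almost everywhere on $[0,t^*)$,
\begin{align}
\dot V+q&\le bY^2,\label{dV}\\
\dot Y&\le a\sqrt V,\label{dY}\\
\dot\Phi&\le F\chi-\frac12\sum_ew_e^2\chi_e.\label{dPhi}
\end{align}
\end{lem}

\begin{IEEEproof}
Antisymmetry of $s_{ik}$ gives $\sum_iv_i=0$ and
\begin{equation}\label{pass}
\sum_i(y_i-\bar y)^Tv_i=-\!\!\sum_{\{i,k\}\in\mathcal E(t)}\!\!\lfloor w_{ik}\rfloor^2\|y_k-y_i\|\le0.
\end{equation}
Hence $\dot V\le x^T(L_N\otimes(PA+A^TP))x$, and (\ref{dV}) follows from (\ref{ricP}) and (\ref{ident}).

Next, $\dot y_i=g_i+v_i$ with $g_i=K_yAx_i$, and
\begin{equation}\label{lip}
\|g_k-g_i\|\le a\|P^{1/2}(x_k-x_i)\|.
\end{equation}
By (\ref{var}) and the Cauchy--Schwarz inequality,
\[
\sum_i\|g_i-\bar g\|^2\le a^2V,\qquad\sum_{i<k}\|g_k-g_i\|\le F.
\]
With (\ref{pass}), this gives $Y\dot Y\le aY\sqrt V$, which proves (\ref{dY}) where $Y>0$. A nonnegative function has derivative zero at each interior zero at which it is differentiable. So (\ref{dY}) also holds almost everywhere on $\{Y=0\}$.

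For (\ref{dPhi}), put $\nu_{jl}=(y_j-y_l)/\|y_j-y_l\|$ if $y_j\ne y_l$, and $\nu_{jl}=0$ otherwise. By the same fact about zeros, the derivative of $\|y_j-y_l\|$ is $\nu_{jl}^T(\dot y_j-\dot y_l)$ almost everywhere. With $\pi_j=\sum_l\nu_{jl}$, we obtain
\[
\dot\Phi=\sum_{j<l}\nu_{jl}^T(g_j-g_l)-\!\!\sum_{\{i,k\}\in\mathcal E(t)}\!\!\lfloor w_{ik}\rfloor^2(\pi_k-\pi_i)^Ts_{ik}.
\]
The first sum is at most $F\chi$. If $y_i=y_k$, then $\pi_i=\pi_k$, and the edge contributes zero whatever $s_{ik}$ is. If $y_i\ne y_k$, then $s_{ik}=\nu_{ki}$ and
\[
(\pi_k-\pi_i)^Ts_{ik}=\sum_l(\nu_{kl}-\nu_{il})^T\nu_{ki}\ge2.
\]
Indeed, every term is nonnegative by monotonicity, because $(y_k-y_l)-(y_i-y_l)=y_k-y_i$, and the terms $l=i$ and $l=k$ equal $1$. Since $\lfloor w\rfloor\ge w/2$ for $w\ge1$, (\ref{dPhi}) follows.
\end{IEEEproof}

\begin{lem}\label{lem3}
Under either rule, $t^*=\infty$, and $Y$ has a zero in $[t-\tau,t]$ for every $t\ge\tau$.
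\end{lem}

\begin{IEEEproof}
By (\ref{basic}) and (\ref{dV}),
\begin{equation}\label{crude}
V(t)\le e^{(b-\alpha)t}V(0).
\end{equation}
Thus $F$ and $\Phi$ are bounded on every bounded subinterval of $[0,t^*)$, whatever the weights do.

Consider the label rule. Since $w_e^2\chi_e=\tau_e\dot w_e$, integrating (\ref{dPhi}) gives
\begin{equation}\label{wlabel}
\sum_e\tau_e(w_e(t)-1)\le2\Phi(0)+2\int_0^tF\chi\dd s.
\end{equation}
By Lemma~\ref{lem1}, $t^*=\infty$. Moreover, $\int_0^t\chi_e\dd s=\tau_e(1-1/w_e(t))$. From (\ref{basic}) and (\ref{sum}),
\begin{equation}\label{budget}
\int_0^\infty\chi\dd s\le\sum_{i<k\le N}\tau_{ik}<\tau.
\end{equation}
So $Y$ cannot be positive throughout an interval of length $\tau$.

Consider the clock rule. The rate is bounded to the left of any point that is not a multiple of $\tau$, so a finite $t^*$ must be such a multiple. Let $T=n\tau\le t^*$ with $n\ge1$. We show that $S=\sum_ew_e$ stays bounded as $t\uparrow T$.

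Choose $t_0\in(T-\tau,T)$ such that $[t_0,T)$ contains no reset, and let $F\le\bar F$ and $\Phi\le\bar\Phi$ on $[0,T)$. On $[t_0,T)$ we have $\dot S\ge r\chi$ by (\ref{basic}), and $\dot\Phi\le\bar F$ by (\ref{dPhi}). Take $t\in[(t_0+T)/2,T)$ and put $h=T-t$. If $\Phi(t)>\bar Fh$, then $\Phi>0$ on $[t-h,t]$, and so
\[
S(t)\ge\int_{t-h}^tr\dd s=\frac{\tau}{2h}.
\]
Whether or not $\Phi(t)>\bar Fh$, it follows that
\[
\Phi(t)/h\le\bar F+2\bar\Phi S(t)/\tau.
\]
Since $\dot r=2r/h$ and $\Phi=\Phi\chi$, this bound and (\ref{dPhi}) give
\begin{align*}
\dot r\Phi&=2(\Phi/h)\,r\chi\le(2\bar F+4\bar\Phi S/\tau)\dot S,\\
r\dot\Phi&\le\bar F\dot S-\frac12\sum_ew_e^2\dot w_e.
\end{align*}
Therefore the function
\[
r\Phi+\frac16\sum_ew_e^3-3\bar FS-\frac{2\bar\Phi}{\tau}S^2
\]
is nonincreasing on $[(t_0+T)/2,T)$. Because $r\Phi\ge0$ and $\sum_ew_e^3\ge S^3/m^2$, the sum $S$ is bounded there.

Lemma~\ref{lem1} now gives $t^*>T$, and hence $t^*=\infty$. Finally, $\int_{t_0}^Tr\chi\dd s\le\sup_{[t_0,T)}S<\infty$, whereas $\int_{t_0}^Tr\dd s=\infty$. So the zeros of $Y$ accumulate at $T$, and $Y(n\tau)=0$ for all $n\ge1$ by continuity.
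\end{IEEEproof}

The size of the network was used above to bound the weights. It does not appear in the conclusion of Lemma~\ref{lem3}, nor in (\ref{dV}) and (\ref{dY}). This is why the next estimates are uniform.

\begin{lem}\label{lem4}
If $\theta<1$, then under either rule
\begin{gather}
J_x\le V(0)+b\int_0^\infty Y^2\dd t,\label{J1}\\
b\int_0^\infty Y^2\dd t\le(\kappa-1)V(0),\label{J2}\\
V(t)\le e^{b\tau-\beta t}V(0).\label{exp}
\end{gather}
The weights and inputs are bounded. After a finite time, the weights do not increase and the inputs decay exponentially.
\end{lem}

\begin{IEEEproof}
Integrating (\ref{dV}) gives (\ref{J1}). For $t\ge\tau$, integrate (\ref{dY}) from a zero of $Y$ in $[t-\tau,t]$ and apply the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{window}
Y^2(t)\le a^2\tau\int_{t-\tau}^tV\dd s.
\end{equation}
Let $0\le\sigma\le\alpha$. On $[0,\tau]$ we use $e^{\sigma s}Y^2(s)\le e^{bs}V(0)$, which follows from (\ref{crude}). Beyond $\tau$ we use (\ref{window}) and Fubini's theorem. For all $t\ge0$, we obtain
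\begin{multline}\label{weighted}
b\int_0^te^{\sigma s}Y^2\dd s\le(e^{b\tau}-1)V(0)\\
+\alpha\theta e^{\sigma\tau}\int_0^te^{\sigma s}V\dd s.
\end{multline}

Take $\sigma=0$. With (\ref{dV}) and $\alpha V\le q$, we get $(1-\theta)\int_0^tq\dd s\le e^{b\tau}V(0)$, that is, $J_x\le\kappa V(0)$. Inserting this in (\ref{weighted}) gives (\ref{J2}), since $e^{b\tau}-1+\theta\kappa=\kappa-1$.

Take $\sigma=\beta$. By (\ref{dV}),
\[
\frac{\mathrm d}{\mathrm dt}(e^{\beta t}V)\le-(\alpha-\beta)e^{\beta t}V+be^{\beta t}Y^2.
\]
Integrate and use (\ref{weighted}). The integrals of $e^{\beta s}V$ cancel by (\ref{kappa}), which proves (\ref{exp}).

By (\ref{exp}), $F\le1/4$ from some time on. Then (\ref{basic}) and (\ref{dPhi}) give $\dot\Phi\le-\chi/4$, so $\Phi$ reaches zero in finite time and stays there. Up to that time the weights are bounded, and afterwards they do not increase. Bounded weights give bounded inputs. Once all $y_i$ coincide, we have $g_i+v_i=\bar g$ almost everywhere, so $\|v_i\|\le a\sqrt V$.
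\end{IEEEproof}

We recall a standard fact \cite{AM}. If $(A,B)$ is stabilizable and $\gamma>0$, the equation $XA+A^TX-\gamma XBB^TX+2Q=0$ has a unique positive definite solution $R_\gamma$. For one agent with initial state $z$, the minimum of $\int_0^\infty(2x^TQx+\|u\|^2/\gamma)\dd t$ is $z^TR_\gamma z$. The main result can now be stated. Its hypothesis (\ref{ric}) is that of \cite[Theorem~1]{Xi}, and it need not be strict.

\begin{thm}\label{thm1}
Let $\gamma>0$ and $R>0$ satisfy
\begin{equation}\label{ric}
RA+A^TR-\gamma RBB^TR+2Q\le0.
\end{equation}
Then $(A,B)$ is stabilizable, and $R-R_{2\gamma}$ is positive semidefinite and nonzero. Let $\delta$ be its smallest positive eigenvalue. Set $\hat\gamma=2\gamma$ and $P=R_{2\gamma}$, and take $\tau>0$ so small that
\begin{equation}\label{tau}
\theta<1,\qquad(\kappa-1)\lambda_{\max}(P)\le\delta.
\end{equation}
Under either rule, system (\ref{sys}) is uniformly guaranteed-performance consensualized by protocol (\ref{prot}) with cost matrix $R$. In particular, for every $N$, every admissible topology and every $x(0)$,
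\[
J_x\le J^*_{x(0)}=x^T(0)(L_N\otimes R)x(0).
\]
Moreover, (\ref{exp}) holds and $\bar x(t)=e^{At}\bar x(0)$.
\end{thm}

\begin{IEEEproof}
For one agent with $u=-\gamma B^TRx$, inequality (\ref{ric}) gives
\[
\frac{\mathrm d}{\mathrm dt}x^TRx\le-2x^TQx-\|u\|^2/\gamma.
\]
This feedback is thus stabilizing. Its cost with input weight $1/(2\gamma)$ is at most $x^T(0)Rx(0)$, so $\Delta=R-P\ge0$.

We next show that the kernel of $\Delta$ is invisible to the protocol. Subtracting the equation for $P$ from (\ref{ric}) gives
\[
M=\gamma RBB^TR-2\gamma PBB^TP-\Delta A-A^T\Delta\ge0.
\]
Let $\Delta z=0$. Then $Rz=Pz$ and $0\le z^TMz=-\gamma\|B^TPz\|^2$. Hence $B^TPz=B^TRz=0$ and $z^TMz=0$. Since $M\ge0$, it follows that $0=Mz=-\Delta Az$. Thus $\ker\Delta$ is $A$-invariant and is contained in $\ker K_y$. In particular $\Delta\ne0$, because $K_y\ne0$.

Lemmas~\ref{lem1}, \ref{lem3} and \ref{lem4} give existence, uniqueness, boundedness and (\ref{exp}). The formula for $\bar x$ follows from $\sum_iu_i=0$. It remains to bound the cost. Let $\Pi$ be the orthogonal projector onto the range of $\Delta$, and put
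\[
x_i'(t)=x_i(t)-e^{At}(I_d-\Pi)x_i(0).
\]
The subtracted term stays in $\ker\Delta$, so $K_yx_i'=y_i$. Therefore $(x',w)$ is the solution with initial states $\Pi x_i(0)$, and it has the same function $Y$. By (\ref{tau}), $(\kappa-1)\Pi P\Pi\le\delta\Pi\le\Delta$. Applying (\ref{J2}) to $x'$ gives
\begin{align*}
b\int_0^\infty Y^2\dd t&\le(\kappa-1)x^T(0)(L_N\otimes\Pi P\Pi)x(0)\\
&\le x^T(0)(L_N\otimes\Delta)x(0).
\end{align*}
Now apply (\ref{J1}) to $x$ and use $P+\Delta=R$.
\end{IEEEproof}

Inequality (\ref{ric}) is solvable for every stabilizable pair, for instance by $R=R_\gamma$. As $\gamma\to\infty$, the matrices $R_\gamma$ decrease to a limit $R_\infty\ge0$, the cheap control limit \cite{KS}. This limit determines the attainable cost matrices up to boundary cases.

\begin{col}\label{col1}
Let $(A,B)$ be stabilizable. The infimum of $J_x$ over all square integrable inputs, including centralized ones, is $x^T(0)(L_N\otimes R_\infty)x(0)$. For every $W>R_\infty$, there are $P$ and $\tau$ such that, under either rule, system (\ref{sys}) is uniformly guaranteed-performance consensualized by protocol (\ref{prot}) with cost matrix $W$.
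\end{col}

\begin{IEEEproof}
An orthogonal transformation that diagonalizes $L_N$ splits the system into $N-1$ copies of the single-agent problem and one copy without state cost. Hence
\begin{equation}\label{central}
\min_u\Big(J_x+\frac1\gamma\int_0^\infty\!\|u\|^2\dd t\Big)=x^T(0)(L_N\otimes R_\gamma)x(0).
\end{equation}
Taking the infimum over $\gamma$ proves the first claim. If $W>R_\infty$, then $R_\gamma\le W$ for large $\gamma$, and Theorem~\ref{thm1} applies with $R=R_\gamma$.
\end{IEEEproof}

The cost $J_x$ does not charge for control energy. If neighbors can exchange an auxiliary vector $z_i$, the relays can be moved into the controller, and energy can be included. We use the controller structure of Scardovi and Sepulchre \cite{SS}:
\begin{equation}\label{dyn}
u_i=-\gamma B^TR_\gamma z_i,\quad\dot z_i=Az_i+Bu_i-\hat u_i,\quad z_i(0)=0.
\end{equation}
The variables $\xi_i=x_i-z_i$ obey $\dot\xi_i=A\xi_i+\hat u_i$, and neighbors know $\xi_k-\xi_i$. Let $\hat u_i$ be generated by protocol (\ref{prot}) for these variables, with input matrix $I_d$, $P=R_\gamma$ and $\hat\gamma=\gamma\|B\|^2$. Then (\ref{ricP}) holds for the pair $(A,I_d)$, because $BB^T\le\|B\|^2I_d$.

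\begin{col}\label{col2}
Let $(A,B)$ be stabilizable and let $\gamma,\varepsilon>0$. Compute (\ref{const}) and (\ref{kappa}) for the pair $(A,I_d)$, and choose $\tau$ with $\theta<1$ and $\kappa\le1+\varepsilon$. For every $N$, every admissible topology and every $x(0)$, controller (\ref{dyn}) achieves exponential consensus with bounded weights, and $J_x+\gamma^{-1}\int_0^\infty\|u\|^2\dd t$ is at most $1+\varepsilon$ times the centralized minimum (\ref{central}).
\end{col}

\begin{IEEEproof}
Since $\sum_i\hat u_i=0$ and $z(0)=0$, we have $\bar z\equiv0$. Thus $z_i=(x_i-\bar x)-(\xi_i-\bar\xi)$. Let $V_x=x^T(L_N\otimes P)x$, let $q$ refer to $x$, and let $Y$ refer to $\xi$. Completing the square gives
\begin{align*}
\dot V_x+q+\frac{\|u\|^2}{\gamma}&=\frac1\gamma\sum_i\|u_i+\gamma B^TP(x_i-\bar x)\|^2\\
&=\gamma\sum_i\|B^TP(\xi_i-\bar\xi)\|^2\le bY^2.
\end{align*}
Apply Lemma~\ref{lem4} to $\xi$, with $\xi(0)=x(0)$. The weights are bounded, and (\ref{J2}) bounds the total cost by $\kappa V_x(0)$. Since $Y$ decays exponentially and $\dot V_x\le-\alpha V_x+bY^2$, so does $V_x$.
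\end{IEEEproof}

\begin{rmk}
The cost matrix and the decay rate are independent of $N$, but the bounds on the weights and relay inputs are not. Under the label rule, (\ref{wlabel}), (\ref{budget}) and (\ref{exp}) give
\[
w_{ik}(t)\le1+\frac{2(1+a\tau e^{b\tau/2})}{\tau_{ik}}\sqrt{mNV(0)}.
\]
For the labels $1,\dots,N$ and the example after (\ref{sum}), this is polynomial in $N$. All our results assume exact measurements and ideal sliding, and we make no claim about noise, sampling or delays.
\end{rmk}

We now ask whether a more regular protocol could do the same. A \emph{pairwise protocol} assigns to each pair $i<k$ of positive integers an internal state $\omega_{ik}\in\mathbb R^\ell$, an initial value $\omega_{ik}^0$, and maps $\varphi_{ik}$ and $\psi_{ik}$, all independent of $N$. While the pair is an edge, agent $i$ adds $\varphi_{ik}(t,\omega_{ik},x_k-x_i)$ to its input, agent $k$ subtracts it, and $\dot\omega_{ik}=\psi_{ik}(t,\omega_{ik},x_k-x_i)$. At other times the pair contributes nothing and $\omega_{ik}$ is frozen. The maps may be set-valued, and bounds then refer to all their elements.

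Call such a protocol \emph{uniform} if there is a constant $c$ with the following property for every $N$, every admissible topology with finitely many switches, and every $x(0)$. A solution exists, all solutions extend to $[0,\infty)$, and they satisfy $J_x\le c\sum_i\|x_i(0)-\bar x(0)\|^2$. Under either rule without resets, the protocol of Theorem~\ref{thm1} is pairwise and uniform.

\begin{thm}\label{thm2}
Suppose that $A$ is not Hurwitz. A pairwise protocol is not uniform in any of the following cases.

(i) All $\varphi_{ik}(t,\omega,z)$ and $\psi_{ik}(t,\omega,z)$ are single-valued, measurable in $t$, zero at $z=0$, and Lipschitz in $(\omega,z)$ on bounded sets of $(t,\omega,z)$. The Lipschitz constants may depend on the pair.

(ii) All pairs have the same initial value $\omega^0$, and one locally bounded function $\Gamma$ satisfies, for all pairs,
\begin{align*}
\|\varphi_{ik}(t,\omega,z)\|&\le\Gamma(t,\omega)(1+\|z\|),\\
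\|\psi_{ik}(t,\omega,z)\|&\le\Gamma(t,\omega)(1+\|z\|^2).
\end{align*}

(iii) The protocol is (\ref{prot}) with the label rule, except that $\sum_{i<k}\tau_{ik}=\infty$.
\end{thm}

\begin{IEEEproof}
Assume that the protocol is uniform, and put $c_1=c/(2\lambda_{\min}(Q))$. As $A$ is not Hurwitz, there are a unit vector $\zeta$ and a time $T$ with
\begin{equation}\label{open}
\int_0^T\|e^{At}\zeta\|^2\dd t>c_1.
\end{equation}
Split $N=2n$ agents into two groups of size $n$, with initial states $\varepsilon\zeta$ and $-\varepsilon\zeta$, where $\varepsilon>0$. Connect each group by a fixed path, and at each time join the groups by exactly one edge, the bridge. Let $z(t)$ and $\varphi(t)$ be the relative state and the coupling on the bridge. Let $D$ be half the difference of the group means. The couplings within each group cancel, so
\[
\dot D=AD\pm B\varphi/n,\qquad D(0)=\varepsilon\zeta.
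\]
The sum $\sum_i\|x_i-\bar x\|^2$ is at least $2n\|D\|^2$ and at least $\|z\|^2/2$. By uniformity, its integral is at most $2c_1n\varepsilon^2$. Hence
\begin{equation}\label{bridge}
\int_0^\infty\!\|D\|^2\dd t\le c_1\varepsilon^2,\qquad\int_0^\infty\!\|z\|^2\dd t\le4c_1n\varepsilon^2.
\end{equation}
In each case we construct solutions with $\varepsilon^{-1}\int_0^T\|\varphi\|\dd t=o(n)$ as $n\to\infty$. Then $D(t)/\varepsilon\to e^{At}\zeta$ uniformly on $[0,T]$, which contradicts (\ref{open}) and (\ref{bridge}).

(i) Use the fixed bridge $\{1,2\}$. The state $x=0$ with the initial internal states is an equilibrium. By continuous dependence, for each $n$ we can choose $\varepsilon$ so small that $\|z\|\le1$ and $\|\omega_{12}-\omega_{12}^0\|\le1$ on $[0,T]$. Then $\|\varphi\|\le H\|z\|$ there, with $H$ independent of $n$. By (\ref{bridge}), $\int_0^T\|\varphi\|\dd t\le2H\varepsilon\sqrt{c_1nT}$.

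(ii) Take $\varepsilon=1$, and let $H>0$ bound $\Gamma$ for $t\le T$ and $\|\omega-\omega^0\|\le1$. Build the topology and a solution together, using the $n^2$ pairs between the groups as bridges one after another. A stage ends when the integral of $1+\|z\|^2$ over it reaches $1/H$. If a stage reaches time $T$ or uses the last pair, its bridge is kept forever. There are finitely many switches, so (\ref{bridge}) applies.

At most $H(T+4c_1n)$ stages can therefore end by time $T$. For large $n$ this is less than $n^2$, so the stages cover $[0,T]$. During each stage, and up to time $T$, the bound on $\psi_{ik}$ keeps the internal state of the bridge within distance $1$ of $\omega^0$. Thus $\|\varphi\|\le H(1+\|z\|)$ on $[0,T]$, and $\int_0^T\|\varphi\|\dd t\le H(T+2\sqrt{c_1nT})$.

(iii) Take $\varepsilon=1$ and choose $n_0$ with $\sum_{i<k\le n_0}\tau_{ik}\ge4T$. A random bipartition of $\{1,\dots,n_0\}$ separates each pair with probability $1/2$. So some bipartition separates pairs whose $\tau_{ik}$ sum to at least $2T$. For $n\ge n_0$, extend it to two groups of size $n$, and use each of these pairs as the bridge for time $\tau_{ik}/2$. This covers $[0,T]$. The weight of the bridge is at most $2$ during its turn, so $\int_0^T\|\varphi\|\dd t\le4T\|K_u\|$.
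\end{IEEEproof}

\begin{rmk}
The proof of case (i) uses only fixed paths and a fixed bridge, so it applies to the protocol of \cite{Xi} with any gain matrices. Case (ii) shows that a discontinuity alone is not enough. The label rule escapes (ii) only because its rates are not bounded over all pairs, and the clock rule only because its rate is not locally bounded in time. Case (iii) shows that the summability in (\ref{sum}) cannot be dropped.
\end{rmk}

\section{Extensions to Lipschitz nonlinear agents}\label{sec4}
Let the agents obey
\begin{equation}\label{nl}
\dot x_i=Ax_i+f(x_i)+Bu_i,
\end{equation}
where $\|f(z)-f(z')\|\le\mu\|z-z'\|$ for all $z$ and $z'$. Definition~\ref{def1} applies without change. In (\ref{const}), and hence in $\theta$, $\kappa$, $\beta$ and $F$, replace $a$ by
\[
a=\|K_yAP^{-1/2}\|+\mu\|K_y\|\,\|P^{-1/2}\|.
\]
The hypothesis of the next theorem is that of \cite[Theorem~2]{Xi}.

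\begin{thm}\label{thm3}
Let $\gamma>0$ and $R>0$ satisfy
\begin{equation}\label{ricnl}
RA+A^TR-R(\gamma BB^T-I_d)R+2Q+\mu^2I_d\le0.
\end{equation}
Set $P=R$ and $\hat\gamma=\gamma$, and choose $\tau$ with $\theta<1$. Under either rule, system (\ref{nl}) is uniformly guaranteed-performance consensualized by protocol (\ref{prot}) with cost matrix $\kappa R$, and (\ref{exp}) holds. If (\ref{ricnl}) is strict, then $P$ and $\tau$ can be chosen so that the cost matrix is $R$.
\end{thm}

\begin{IEEEproof}
The proof of Lemma~\ref{lem1} needs only a globally Lipschitz drift. In Lemma~\ref{lem2}, the derivative of $V$ gains one term, which we estimate as in \cite{Xi}. With $f_i=f(x_i)$, Young's inequality and (\ref{var}) give
\[
2\sum_i(x_i-\bar x)^TP(f_i-\bar f)\le x^T\big(L_N\otimes(P^2+\mu^2I_d)\big)x.
\]
So (\ref{dV}) follows from (\ref{ricnl}), (\ref{ident}) and (\ref{pass}). With $g_i=K_y(Ax_i+f_i)$, inequality (\ref{lip}) holds for the new $a$, and (\ref{dY}) and (\ref{dPhi}) follow as before. The proofs of Lemmas~\ref{lem3} and \ref{lem4} use the dynamics only through Lemma~\ref{lem1}, these inequalities and $\dot y_i=g_i+v_i$. They give boundedness, (\ref{exp}) and $J_x\le\kappa V(0)$.

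If (\ref{ricnl}) is strict, it also holds for $P=R/(1+\varepsilon)$ in place of $R$ when $\varepsilon>0$ is small. Apply the first part to this $P$, with $\tau$ so small that $\kappa\le1+\varepsilon$.
\end{IEEEproof}

\section{Analytical examples}\label{sec5}
Both examples can be checked by hand.

\begin{exm}[Linear agents]
Let $A=4$, $B=Q=R=1$ and $\gamma=10$, so that (\ref{ric}) holds with equality. The protocol of \cite[Theorem~1]{Xi} is then
\[
u_i=\sum_{k\in\mathcal N_i(t)}w_{ik}(x_k-x_i),\qquad\dot w_{ik}=(x_k-x_i)^2.
\]
There the weights of all pairs start at $1$ and evolve, and a weight is reset to $1$ when its edge is added. Take four agents and alternate between the two connected graphs with edge sets
\[
\{12,34,13,24\}\quad\text{and}\quad\{12,34,14,23\}.
\]
Let $x(0)=(z_0,z_0,-z_0,-z_0)^T$ with $z_0>0$. By symmetry, $x=(z,z,-z,-z)^T$, and the two active edges between $\{1,2\}$ and $\{3,4\}$ share a weight $w$, where
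\[
\dot z=(4-2w)z,\qquad\dot w=4z^2.
\]
The quantity $2z^2+(w-2)^2$ is conserved. Hence $z\ge z_0$ while $1\le w\le3$, and $w$ reaches $3$ at a finite time $T_{\rm d}>0$ with $z(T_{\rm d})=z_0$. Switch at the multiples of $T_{\rm d}$. Each switch restores $(z,w)=(z_0,1)$, so $x$ is periodic. The active weights never exceed $3$, and those of absent edges never exceed $5$.

All stated assumptions of \cite[Theorem~1]{Xi} hold, yet consensus fails and $J_x=\infty$. The cause is that the Lyapunov function used there jumps upward at the resets.

For the same data, Theorem~\ref{thm1} gives $P=(2+\sqrt{14})/10\approx0.574$, $\delta\approx0.426$, $a=4$, $b\approx11.48$ and $\alpha\approx3.48$. For $\tau=0.04$ we find $\theta\approx0.084$, $\kappa\approx1.729$ and $(\kappa-1)P\approx0.419<\delta$. Protocol (\ref{prot}) therefore guarantees
\[
J_x\le\sum_i(x_i(0)-\bar x(0))^2
\]
on every admissible network. With the clock rule, this includes the switching and the resets above, where the bound is $4z_0^2$.
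\end{exm}

\begin{exm}[Lipschitz nonlinear agents]
Let $\dot x_i=3x_i+\sin x_i+u_i$ and $Q=1$. Then (\ref{ricnl}) holds with $R=\mu=1$ and $\gamma=10$, and we have $a=4$, $b=10$ and $\alpha=2$. For $\tau=0.005$ we get $\theta=0.002$ and $\kappa<1.06$. By Theorem~\ref{thm3}, $J_x\le1.06\sum_i(x_i(0)-\bar x(0))^2$ for every $N$ and every admissible topology.
\end{exm}

\section{Conclusions}\label{sec6}
For linear agents on connected undirected switching topologies, the initial-state term of the cost in \cite{Xi} can be guaranteed on its own, for all network sizes at once and with bounded weights. The adaptive relay protocol that does so uses exact relative states and either labels or a common clock. Its guarantee can be brought arbitrarily close to the centralized infimum, and it extends to Lipschitz agents satisfying (\ref{ricnl}) up to a factor arbitrarily close to one. When $A$ is not Hurwitz, Theorem~\ref{thm2} rules out a size-independent bound for two broad classes of more regular pairwise protocols. Cost bounds for directed or only jointly connected topologies, and the effects of noise and sampling, are not settled here.

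\begin{thebibliography}{99}
\bibitem{Xi} J.~Xi, C.~Wang, H.~Liu, and L.~Wang, ``Completely distributed guaranteed-performance consensualization for high-order multiagent systems with switching topologies,'' arXiv:1806.09770, 2018.
\bibitem{Xi2} J.~Xi, J.~Yang, H.~Liu, and T.~Zheng, ``Adaptive guaranteed-performance consensus design for high-order multiagent systems,'' arXiv:1806.09757, 2018.
\bibitem{Li13} Z.~Li, X.~Liu, W.~Ren, and L.~Xie, ``Distributed consensus of linear multi-agent systems with adaptive dynamic protocols,'' arXiv:1109.3838, 2011.
\bibitem{Li15} Z.~Li, G.~Wen, Z.~Duan, and W.~Ren, ``Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs,'' arXiv:1312.7377, 2013.
\bibitem{Cao10} Y.~Cao and W.~Ren, ``Optimal linear-consensus algorithms: An LQR perspective,'' \emph{IEEE Trans. Syst., Man, Cybern. B}, vol.~40, no.~3, 2010.
\bibitem{Jiao} J.~Jiao, H.~L. Trentelman, and M.~K. Camlibel, ``A suboptimality approach to distributed linear quadratic optimal control,'' arXiv:1803.02682, 2018.
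\bibitem{Zhang} L.~Zhang, J.~Xu, H.~Zhang, and L.~Xie, ``Distributed optimal control and application to consensus of multi-agent systems,'' arXiv:2309.12577, 2023.
\bibitem{Shin} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman, and M.~Anitescu, ``Near-optimal distributed linear-quadratic regulator for networked systems,'' arXiv:2204.05551, 2022.
\bibitem{Lee} J.~G. Lee, T.~Berger, S.~Trenn, and H.~Shim, ``Edge-wise funnel output synchronization of heterogeneous agents with relative degree one,'' arXiv:2110.05330, 2021.
\bibitem{Zuo} Z.~Zuo, R.~Ke, and Q.-L. Han, ``Fully distributed adaptive practical fixed-time consensus protocols for multi-agent systems,'' \emph{Automatica}, vol.~157, art.~111248, 2023.
\bibitem{Chen12} F.~Chen, Y.~Cao, and W.~Ren, ``Distributed average tracking of multiple time-varying reference signals with bounded derivatives,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~12, 2012.
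\bibitem{Zhao17} Y.~Zhao, Y.~Liu, Z.~Li, and Z.~Duan, ``Distributed average tracking for multiple signals generated by linear dynamical systems: An edge-based framework,'' \emph{Automatica}, vol.~75, 2017.
\bibitem{Plestan} F.~Plestan, Y.~Shtessel, V.~Br\'egeault, and A.~Poznyak, ``New methodologies for adaptive sliding mode control,'' \emph{Int. J. Control}, vol.~83, no.~9, 2010.
\bibitem{Song} Y.~Song, Y.~Wang, J.~Holloway, and M.~Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, 2017.
\bibitem{Wang19} Y.~Wang, Y.~Song, D.~J. Hill, and M.~Krstic, ``Prescribed-time consensus and containment control of networked multiagent systems,'' \emph{IEEE Trans. Cybern.}, vol.~49, no.~4, 2019.
\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, 2013.
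\bibitem{Fil} A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Control: Linear Quadratic Methods}. Prentice Hall, 1990.
\bibitem{KS} H.~Kwakernaak and R.~Sivan, ``The maximally achievable accuracy of linear optimal regulators and linear optimal filters,'' \emph{IEEE Trans. Autom. Control}, vol.~17, no.~1, 1972.
\bibitem{SS} L.~Scardovi and R.~Sepulchre, ``Synchronization in networks of identical linear systems,'' \emph{Automatica}, vol.~45, no.~11, 2009.
\end{thebibliography}

\end{document}
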